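\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}

\begin{document}

\title[Exact Nash equilibria in smoothed polynomial time]
{Exact Nash Equilibria of Nonconvex Aggregative Polynomial Games
in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider polynomial games with many players who interact through a
fixed number of aggregates. Costs and strategy sets may be nonconvex,
and every player may have a large influence. Deciding whether such a
game has a pure Nash equilibrium is NP-hard. We give an algorithm that
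either finds an exact equilibrium or proves that there is none, and that
runs in polynomial time with high probability once the coefficients up
to a fixed degree are slightly perturbed at random. It rests on a gap
theorem: a perturbed game has either a well-conditioned exact
equilibrium, or no approximate equilibrium at inverse polynomial
accuracy. The number of equilibria may still be exponential.
\end{abstract}

\maketitle

\section{Introduction}

In a polynomial game, each of $N$ players chooses a point $x_i$ in a set
$X_i\subseteq\R^n$ described by polynomials, and minimizes a polynomial
cost. The game is \emph{aggregative} if player $i$ faces the problem
\begin{equation}\label{eq:game}
\min_{y\in X_i}\ f_i(y,w_i),\qquad
w_i=w_i(x):=\sum_{j\ne i}a_j(x_j)\in\R^k ,
\end{equation}
where the $a_j$ are polynomial maps. A profile $x=(x_1,\dots,x_N)$ is an
\emph{$\eps$-NE} if every $x_i$ solves \eqref{eq:game} up to an additive
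error $\eps$. For $\eps=0$ it is a (pure) \emph{Nash equilibrium} (NE).
Cournot markets have this form with $k=1$, as does the electricity market
in \cite{NT}. Start-up costs, indivisibilities and economies of scale
make such models nonconvex. A nonconvex game need not have an NE.

Nie and Tang \cite{NT} proved that a generic polynomial game has finitely
many KKT points. From this they obtained a finite Moment-SOS method that
finds an NE or detects nonexistence. They left efficient computation for
large games open. We show that, for aggregative games, genericity gives
polynomial time in the number of players. The next example shows two
obstacles.

\begin{example}\label{ex:main}
Let $X_i=[-1,1]$ for all $i$.

(i) Take $N$ even, $k=1$, $a_i(y)=y$ and $f_i=-y^2+yw$. If
$x\in\{\pm1\}^N$ has sum zero, then $w_i=-x_i$, and $x_i$ is a sharp
minimizer of $f_i(\cdot,w_i)$. This gives $\binom{N}{N/2}$ NEs, and they
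survive all perturbations of inverse polynomial size. So even for generic
games one cannot list the KKT points in polynomial time.

(ii) Take $k=2$ and integers $c_1,\dots,c_{N-2}$. For $i\le N-2$, let
$a_i=(c_iy,0)$ and $f_i=-y^2$. For the last two players let $a_i=(0,y)$
and, writing $w=(w',w'')$,
\[
f_{N-1}=-y^2-(w')^2w''y,\qquad f_N=-y^2+(w')^2w''y .
\]
All best responses are $\pm1$, and the last two players play matching
pennies unless $\sum c_ix_i=0$. Hence an NE exists if and only if the
$c_i$ form a solvable instance of \textsc{Partition}. Deciding existence
is therefore NP-hard.
\end{example}

We recall the closest earlier work. Aggregative games are classically
studied by fixing the total aggregate and asking which strategies are
consistent with it \cite{Sel,Nov}. Our algorithm does the same.
Efficient algorithms for approximate equilibria are known when each
player has small influence \cite{KM,CKRW}, also with nonconvex costs
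\cite{LOW}. They do not decide whether an exact NE exists. The general
methods for polynomial games \cite{NT} and integer programming games
\cite{CLP} have no polynomial time bound. The quasi-polynomial algorithm
of \cite{BCCF} finds approximate local equilibria.

Smoothed analysis is due to Spielman and Teng \cite{ST}. It does not make
bimatrix games tractable unless
$\mathrm{PPAD}\subseteq\mathrm{RP}$ \cite{CDT}. Beier and V\"ocking
\cite{BV} showed that it turns pseudopolynomial algorithms for binary
linear optimization into polynomial ones; see also \cite{RV}. We use
their random model, their notion of smoothed polynomial time, and their
idea of bounding a bad event on each line in coefficient space. Their
gap estimates concern finitely many candidates and linear inequalities.
An exact NE must in addition solve a system of nonlinear equations.
Generic regularity of equilibria goes back to Harsanyi \cite{Har}, and
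quantitative Sard theorems are developed in \cite{YC}. Such arguments
control all solutions at once, so their bounds grow with the number of
solutions.

\subsection*{Contributions}

A \emph{format} consists of positive integers $n,k,d$ with $d\ge k+1$ and
a finite list of nonempty sets
\[
X=\{y\in\R^n:\ g_j(y)=0\ (j\in E),\ g_j(y)\ge0\ (j\in I)\}\subseteq[-1,1]^n .
\]
The $g_j$ are rational polynomials of degree at most $d$, and the active
constraints have linearly independent gradients at every point of $X$.
The last condition follows from the nonsingularity assumed in \cite{NT}.
It allows boxes, balls, spheres, simplices, binary variables and their
products.

Each $X_i$ is taken from the list. Each $a_i$ has degree at most $d$, and
each $f_i$ has degree at most $d$ in $y$ and at most $D$ in $w$. The game
is \emph{$\phi$-smooth} if all coefficients of the $f_i$ and $a_i$ are
independent random variables in $[-1,1]$ with densities at most
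$\phi\ge1$. For example, an adversary may choose a game, after which
uniform noise of width $1/\phi$ is added to each coefficient. Algorithms
read binary digits of the coefficients as needed.

\begin{theorem}\label{thm:main}
For every format there is $D_0$ such that, for every $D\ge D_0$, the
following hold for some constant $C$. Consider a $\phi$-smooth game with
$N$ players, let $0<\beta\le1/2$, and put $\kappa=(\beta/(N\phi))^{C}$.
\begin{itemize}
\item[(i)] With probability at least $1-\beta$, either the game has no
$\kappa$-NE, or it has a $\kappa$-regular NE (defined in
Section~\ref{ssc:margin}).
\item[(ii)] Algorithm~\ref{alg:main} either reports that there is no NE,
or returns a point from which Newton's method converges quadratically to
an exact NE. Its answer is always correct. With probability at least
$1-\beta$, it stops within $1/\kappa$ bit operations.
\end{itemize}
\end{theorem}

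\begin{itemize}
\item No convexity, monotonicity, potential or small-influence assumption
is made. We know of no earlier polynomial bound for exact equilibria in
this generality, even for $n=k=1$.
\item Part (i) says that \emph{some} equilibrium is well conditioned. The
proof takes no union bound over equilibria. It improves one unspecified
approximate equilibrium in stages. At each stage, the games where the
improvement fails fall into few classes, and each class is thin in
suitable directions.
\item The key stage is in Section~\ref{ssc:rank}. If the Jacobian has two
small singular values, then rounding \emph{one} aggregate to a grid frees
\emph{two} directions of perturbation. The second direction pays for the
size of the grid.
\end{itemize}

Section~\ref{sc:pre} collects preliminaries, and Section~\ref{sc:dir}
gives two perturbation lemmas. Parts (i) and (ii) are proved in
Sections~\ref{sc:gap} and~\ref{sc:alg}. Section~\ref{sc:con} discusses
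the limits of the result. The appendix proves a general position
statement.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $|\cdot|$ for Euclidean and operator norms, and $\sigma(\cdot)$
for the least singular value of a square matrix ($\infty$ if it is
empty). The space $\R[y]_d$ of polynomials of degree at most $d$ has
dimension $M_0$, and $f_i$ has $M$ coefficients. Constants $C$ may depend
on the format and on $D$. \emph{Exponents named $c,m,p,q,L$ never depend
on $D$.}

Replace $a_i$ by $a_i/(4M_0N)$ and $f_i$ by
$(4M_0N)^{-D}f_i(y,4M_0Nw)$. This preserves the NEs, and changes $\phi$
and the quantities in Theorem~\ref{thm:main} by polynomial factors. We
assume this scaling from now on. Then each $w_i$ and the \emph{total
aggregate} $s=\sum_ja_j(x_j)$ lie in $W=[-\frac14,\frac14]^k$. They
change by at most $Ct$ if every $x_j$ moves by at most $t$. For $w\in W$,
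the coefficients of $f_i(\cdot,w)$ lie in $[-2^k,2^k]$.

In the probabilistic arguments we put $\delta=(\beta/(N\phi))^{C_0}$. The
constant $C_0$ is chosen last. It is so large that $1/\delta$ exceeds
each of the finitely many factors $C(N\phi)^C$ that occur.

\subsection{Standard tools}
We use the basic theory of semialgebraic sets and their dimension
\cite{BCR}, and the following facts.
\begin{itemize}
\item[(T1)] If $u,v$ are continuous semialgebraic functions on a compact
semialgebraic set, and $u$ vanishes wherever $v$ does, then some power of
$|u|$ is at most a constant times $|v|$. This is the {\L}ojasiewicz
inequality \cite[Cor.~2.6.7]{BCR}.
\item[(T2)] If $v$ is continuous and semialgebraic on a compact box, and
nonzero almost everywhere, then the volume of $\{|v|\le t\}$ is at most a
constant times a positive power of $t$. This follows from (T1), since
the $t$-neighborhood of a proper algebraic set has volume $O(t)$ in the
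box \cite{Won}.
\item[(T3)] Suppose $\sigma(D\Gamma(z))\ge\sigma_0$ and $D\Gamma$ is
$\Lambda$-Lipschitz on the ball of radius
$\varrho\le\sigma_0/(2\Lambda)$ about $z$. On this ball,
$\sigma(D\Gamma)\ge\sigma_0/2$ and $\Gamma$ has a
$(2/\sigma_0)$-Lipschitz inverse. The image contains the ball of radius
$\sigma_0\varrho/2$ about $\Gamma(z)$. If
$|\Gamma(z)|\le\sigma_0\varrho/4$, then Newton's method from $z$
converges quadratically to the zero of $\Gamma$ in the ball \cite{OR}.
\end{itemize}

\subsection{Optimality conditions and margins}\label{ssc:margin}

Let $X$ be a set from the list. Near any point of $X$, the active
constraints can be completed by some of the $y_j$ to a system of local
coordinates. A \emph{chart} is such a system together with a ball around
the point. We take the ball so small that, near its closure, the
coordinates are valid and all other constraints are positive. Fix
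finitely many charts with rational balls such that the concentric balls
of half the radius cover $X$. Each chart coordinate is a polynomial of
degree at most $d$.

From now on each point $x\in X$ comes with a chart containing it. The
\emph{free coordinates} $\xi$ are the chart coordinates other than the
constraints active at $x$. They parametrize the \emph{face} of $x$, on
which those constraints vanish. The \emph{slacks} of $x$ are the values
of the inactive constraints and the distance to the boundary of the ball.
Put
\[
\pi_l(x,y)=(y_l-x_l)^2\ \ (l\le n),\qquad
\pi_{n+1}(x,y)=\sum_{j\text{ active at }x}g_j(y),\qquad
\pi=\sum_{l=1}^{n+1}\pi_l .
\]
For $F\in\R[y]_d$, let $K$ and $Q$ be its gradient and Hessian in the
free coordinates at $x$. We say that $F$ has \emph{margin} $\theta$ at
$x$ if all slacks are at least $\theta$ and
\begin{equation}\label{eq:margin}
R(y):=F(y)-F(x)-K\cdot(\xi(y)-\xi(x))\ \ge\ \theta\,\pi(x,y)
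\qquad(y\in X).
\end{equation}
A positive margin together with $K=0$ makes $x$ the unique global
minimizer. Adding a multiple of a free coordinate to $F$ does not change
$R$, so it preserves the margin.

\begin{lemma}\label{lem:margin}
Let $F$ range over a bounded set, let $\theta$ be small, and let
$\eps\le\theta^8$.
\begin{itemize}
\item[(i)] If all slacks are at least $\theta$ and $F-F(x)\ge-\eps$ on
$X$, then $|K|\le C\sqrt\eps$. If moreover $F-F(x)\ge\theta\pi-\eps$ on
$X$, then $F$ has margin $\theta/2$.
\item[(ii)] If $F$ has margin $\theta$, then $\sigma(Q)\ge\theta/C$.
Margin $\theta/2$ persists when $\xi(x)$ and the coefficients of $F$
change by at most $\theta^4$.
\end{itemize}
\end{lemma}

\begin{proof}
To bound $K$, move each free coordinate by $\pm\sqrt\eps$. To bound $Q$,
compare the Hessians along the face in \eqref{eq:margin}. In both
remaining claims, the slacks are at least $\theta/2$ and
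\[
G:=R-\tfrac\theta2\pi\ \ge\ \tfrac\theta2\pi-C\theta^4\quad\text{on }X .
\]
The function $G$ and its gradient along the face vanish at $x$. Test this
inequality at distance $\theta/C_1$ from $x$, for a large constant $C_1$.
By Taylor's formula, the derivatives of $G$ in the active inequality
coordinates are at least $\theta/C$, and so are the eigenvalues of its
Hessian along the face. Hence $G\ge0$ on $X$ within a distance
$\theta/C_2$ of $x$. Farther away, $\frac\theta2\pi\ge C\theta^4$.
\end{proof}

For player $i$, write $K_i,Q_i$ for these quantities with
$F=f_i(\cdot,w_i)$, and put
\[
U_i=\partial_wK_i,\qquad A_i=\partial_\xi a_i,\qquad H_i=Q_i-U_iA_i .
\]
For a profile, regard $K=(K_1,\dots,K_N)$ as a function of all free
coordinates. Since
\begin{equation}\label{eq:diff}
dK_i=Q_i\,d\xi_i+U_i\,dw_i,\qquad ds=dw_i+A_i\,d\xi_i ,
\end{equation}
its Jacobian is $J=H+UA$. Here $H$ is block diagonal with blocks $H_i$,
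the matrix $U$ stacks the $U_i$, and $A=(A_1\ \cdots\ A_N)=ds$.

A profile has margin $\theta$ if every player does. A
\emph{$\kappa$-regular NE} is a profile with margin $\kappa$, $K=0$ and
$\sigma(J)\ge\kappa$. Fact (T3) and Lemma~\ref{lem:margin}(ii) give the
following certificate.

\begin{lemma}\label{lem:newton}
Let $\kappa\le(CN)^{-2}$. If a profile has margin $\kappa$,
$\sigma(J)\ge\kappa$ and $|K|\le\kappa^7$, then Newton's method for
$K=0$ converges quadratically from it to an NE.
\end{lemma}

\subsection{General position}

Call player $i$ \emph{exceptional at $s\in W$} if some $x_i\in X_i$, with
$w_i=s-a_i(x_i)$, has $|K_i|\le\delta$ and satisfies one of the
following: $\sigma(Q_i)\le\delta$, or $\sigma(H_i)\le\delta$, or an
inactive constraint has value at most $\delta$. Let
$\mc N_X\subseteq\R[y]_d$ be the set of polynomials with infinitely many
minimizers on $X$. Let $\mc G$ be the event that the following hold.
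\begin{itemize}
\item[(G1)] At each $s\in W$, at most $k$ players are exceptional.
\item[(G2)] If a profile has all $|K_i|\le\delta$, and $v$ is supported
on at most $k$ players, then $|Hv|+|Av|\ge\delta|v|$.
\item[(G3)] For all $i$ and $w\in W$, the distance from $f_i(\cdot,w)$ to
$\mc N_{X_i}$ is at least $\delta$.
\end{itemize}

\begin{prop}\label{prop:gen}
If $C_0$ is large, then $\Pr(\mc G)\ge1-\beta/2$.
\end{prop}

The proof is in the appendix. On $\mc G$, every profile with all
$|K_i|\le\delta$ satisfies
\begin{equation}\label{eq:visible}
|Jv|+|Av|\ge\delta^3|v|\qquad\text{for all }v .
\end{equation}
Indeed, write $v=v'+v''$, where $v'$ is the part on the players
exceptional at $s(x)$. Then $\delta|v''|\le|Hv|$, and (G2) gives
$\delta|v'|\le|Hv|+|Av|+C|v''|$. Finally, $|Hv|\le|Jv|+CN|Av|$.

\section{Perturbations along invariant directions}\label{sc:dir}

In this section $\omega$ is the coefficient vector of one or two of the
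costs, and all other data are fixed. We identify polynomials with their
coefficient vectors.

\begin{lemma}\label{lem:pack}
Let $B$ be a Borel set of values of $\omega$. Let $V_1,\dots,V_b$, with
$b\le2$, be $C^1$ vector fields on an open set $\Omega\supseteq B$. Put
$\Phi_\tau(\omega)=\omega+\sum\tau_\nu V_\nu(\omega)$. Suppose that, for
$\omega\in B$, $|\tau|_\infty\le\tau_0$ and all $\nu$,
\begin{itemize}
\item[(a)] $\Phi_\tau(\omega)\in\Omega$ and
$V_\nu(\Phi_\tau(\omega))=V_\nu(\omega)$;
\item[(b)] $\tau_0(|V_\nu(\omega)|+|DV_\nu(\omega)|)\le\delta$;
\item[(c)] $\Phi_\tau(\omega)\notin B$ if $|\tau|_\infty\ge\gamma$.
\end{itemize}
Then $\Pr(B)\le\delta^{-1}(\gamma/\tau_0)^b$. For $b=1$, it suffices that
(c) hold for $\tau\ge\gamma$.
\end{lemma}

\begin{proof}
Take $\tau,\tau'\in\gamma\Z^b\cap[0,\tau_0]^b$ and $\omega,\omega'\in B$
with $\Phi_\tau(\omega)=\Phi_{\tau'}(\omega')$. By (a), the fields agree
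at $\omega$ and $\omega'$, so $\omega'=\Phi_{\tau-\tau'}(\omega)$. By
(c), $\tau=\tau'$ and hence $\omega=\omega'$. Thus these maps
$\Phi_\tau$ are injective on $B$ and have disjoint images. By (b), their
Jacobian determinants are at least $1/2$ and the images lie in a fixed
box. Therefore $B$ has volume at most $C(\gamma/\tau_0)^b$. The density
of $\omega$ is at most $\phi^{2M}$.
\end{proof}

Condition (a) is automatic for constant fields. We also need fields built
from Taylor polynomials of implicit functions. Consider a square system
$\Psi(\zeta,u,\omega)=0$ in the unknown $\zeta$. It is polynomial in
$(u,\omega)$. We assume that it extends holomorphically, with a constant
bound, to a complex neighborhood of constant radius of the points
considered.

Fix $m\ge1$ and $\rho\le\delta$, put $\Lambda=\rho^{-6(m+1)}$, and let
$\eps,r\le\rho^7$. Suppose that a point $(\zeta,u,\omega)$ satisfies
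\begin{equation}\label{eq:simple}
|\Psi|\le\eps,\qquad \sigma(\partial_\zeta\Psi)\ge\rho .
\end{equation}
Its \emph{label} is a nearest point $(\zeta^0,u^0)$ to $(\zeta,u)$ in the
grid of mesh $r$.

\begin{lemma}\label{lem:taylor}
Each label determines an open set $\Omega$, and polynomial maps
$T_\omega(u)$ of degree at most $m$ that are $C^1$ in $\omega\in\Omega$,
as follows. If \eqref{eq:simple} holds at a point with this label, then
$\omega\in\Omega$ and
\begin{equation}\label{eq:taylor}
|T_\omega(u)-\zeta|\le\Lambda(\eps+r^{m+1}),\quad
|DT_\omega(u)+(\partial_\zeta\Psi)^{-1}\partial_u\Psi|
\le\Lambda(\eps+r^m).
\end{equation}
Moreover, let $V_\nu(T)$ be fixed polynomial functions of degree at most
two in the coefficients of $T$, such that identically
\begin{equation}\label{eq:inv}
\Psi\big(T(u),u,\omega+\textstyle\sum\tau_\nu V_\nu(T)\big)
=\Psi(T(u),u,\omega).
\end{equation}
Then the fields $V_\nu(T_\omega)$ satisfy (a) and (b) of
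Lemma~\ref{lem:pack} at all such $\omega$, for every
$\tau_0\le\Lambda^{-3}$.
\end{lemma}

\begin{proof}
Define $\Omega$ by $|\omega|_\infty<2$ together with $|\Psi|<\rho^5$ and
$\sigma(\partial_\zeta\Psi)>\rho/2$ at $(\zeta^0,u^0,\omega)$. Let
$\omega\in\Omega$, and let $(u',\omega')$ be a complex point within
$\rho^5$ of $(u^0,\omega)$. By the contraction principle, the system has
a unique solution within $\rho^2$ of $\zeta^0$, and it is holomorphic in
$(u',\omega')$. Let $T_\omega$ be its Taylor polynomial of degree $m$ in
$u'$ at $u^0$.

By Cauchy's estimates, the derivatives of the solution of order at most
$m+1$ are bounded by $C\rho^{-5(m+1)}$ on the ball of half the radius.
This and (T3) give \eqref{eq:taylor}. It also bounds the fields and their
derivatives by $C\Lambda^2$. Hence (b) holds, and
$\omega'=\Phi_\tau(\omega)$ lies in $\Omega$.

By \eqref{eq:inv}, $\Psi(T_\omega(u),u,\omega')=O(|u-u^0|^{m+1})$. The
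solution is unique and $\partial_\zeta\Psi$ is invertible, so
$T_{\omega'}=T_\omega$. This proves (a).
\end{proof}

\section{From approximate to exact equilibria}\label{sc:gap}

\subsection{Equations for global minimizers}

Fix $X$ and a coordinate $t=y_l$. Write $F\in\R[y]_d$ as
$F_0+b_0+b_1t+b_2t^2$, where $F_0$ contains none of the monomials
$1,t,t^2$. Call a polynomial $P(t,F)$ \emph{admissible} if it is a
polynomial in $t$, the coefficients of $F_0$, and $b_1+2b_2t$. Such a
polynomial satisfies
\begin{equation}\label{eq:adm}
P\big(t_0,\,F+\tau(y_l-t_0)^2\big)=P(t_0,F)\qquad(t_0,\tau\in\R).
\end{equation}
The next lemma makes even a degenerate minimizer a simple root of an
admissible equation.

\begin{lemma}\label{lem:alg}
There is a finite family $\mc P$ of admissible polynomials with this
property. If $F\notin\mc N_X$ and $x$ minimizes $F$ on $X$, then
$P(x_l,F)=0\ne\partial_tP(x_l,F)$ for some $P\in\mc P$.
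\end{lemma}

\begin{proof}
We start with an observation. Suppose that a semialgebraic set meets each
line in the direction of one variable in finitely many points. Then each
of its points is a simple root, in that variable, of one of finitely many
polynomials. It suffices to take the polynomials describing the set and
all their derivatives in that variable.

Let $\mu(t)=\min\{F_0(y):y\in X,\ y_l=t\}$, a semialgebraic function of
$(t,F_0)$. Apply the observation to the graph of $\lambda=-\mu'(t)$, in
the variable $\lambda$. This gives polynomials $S_e(t,F_0,\lambda)$.

Call a point $t$ of the domain of $\mu$ \emph{special} if $\mu$ is not a
$C^3$ function on a neighborhood of $t$, or $t$ is an isolated zero of
$\mu'''$, or $t$ is a boundary point of the zero set of some function
$S_e(t,F_0,-\mu'(t))$. For each $F_0$ there are finitely many special
points. The observation gives polynomials in $(t,F_0)$ for them. Let
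$\mc P$ consist of these and of all $S_e(t,F_0,b_1+2b_2t)$.

Let $t=x_l$. It minimizes $g=\mu+b_1t+b_2t^2$. If $t$ is special, we are
done. Otherwise $g'(t)=0$. Suppose that $g''(t)=0$. Then $\mu'''(t)=0$ by
minimality. This zero is not isolated, so $g'''$ vanishes on an interval
ending at $t$. Then $g$ is constant there, contrary to $F\notin\mc N_X$.
Hence $g''(t)>0$.

Choose $S_e$ with $S_e=0\ne\partial_\lambda S_e$ at $(t,F_0,-\mu'(t))$.
Since $t$ is not special, $S_e(\cdot,F_0,-\mu'(\cdot))$ vanishes near
$t$. Differentiating, we find that $P=S_e(t,F_0,b_1+2b_2t)$ has
$\partial_tP=g''(t)\,\partial_\lambda S_e\ne0$.
\end{proof}

Call the numbers $|P(x_l,F)|$ and $|\partial_tP(x_l,F)|$, for
$P\in\mc P$, the \emph{test values} of $(x,F)$.

\begin{lemma}\label{lem:quant}
For all large $L$ and small $\rho$, the following holds. Let $F$ have
coefficients in $[-2^k,2^k]$ and distance at least $\rho$ from
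$\mc N_X$. Let $F(x)\le\min_XF+\rho^L$, and suppose that no test value
lies in $(\rho^L,\rho)$. Then some $P\in\mc P$ has $|P|\le\rho^L$ and
$|\partial_tP|\ge\rho$ at $(x_l,F)$.
\end{lemma}

\begin{proof}
Suppose not, and record which test values are small (at most $\rho^L$)
and which are large. For this pattern define two functions of $(x,F)$.
Let $u$ be $\min\{1,\operatorname{dist}(F,\mc N_X)\}$ times the product
of the large test values. Let $v$ be $F(x)-\min_XF$ plus the sum of the
small ones. By Lemma~\ref{lem:alg}, $u$ vanishes wherever $v$ does. At
the given point, $u\ge\rho^{2|\mc P|+1}$ and $v\le C\rho^L$. There are
finitely many patterns, so this contradicts (T1) for large $L$.
\end{proof}

This lemma concerns only $\R[y]_d$. That is why $L$ does not depend on
$D$, and why $D_0$ can be chosen without circularity.

\subsection{Making best responses strict}

For $0\le l\le n+1$, let $\mc E_l(\theta,\eps)$ be the event that some
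profile has all slacks at least $\theta$ and satisfies, for every $i$,
\begin{equation}\label{eq:growth}
f_i(y,w_i)-f_i(x_i,w_i)\ \ge\ \theta\sum_{j\le l}\pi_j(x_i,y)-\eps
\qquad(y\in X_i).
\end{equation}
Such a profile is a \emph{witness} of the event. Below, a \emph{fixed
power} of a number is a power whose exponent is at least one and belongs
to a finite set that depends only on the format and on $p$.

\begin{lemma}\label{lem:start}
For each integer $p\ge1$ there is $q$ such that, on $\mc G$, the
existence of a $\delta^q$-NE implies $\mc E_0(\theta,\theta^p)$ for a
fixed power $\theta$ of $\delta$.
\end{lemma}

\begin{proof}
Give each $x_i$ a chart whose half ball contains it. Set to zero all
constraint coordinates that are at most $\delta^{q/2}$. The result is a
$C\delta^{q/2}$-NE. Moving the remaining free coordinates of the original
profile by $\pm\delta^{q/2}$ shows that now $|K_i|\le C\delta^{q/2}$.

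By (G1), at most $kn$ slacks are below $\delta$. Put
$\theta_j=\delta^{(p+1)^j}$. For some $j\le kn$, no slack lies in
$(\theta_{j+1},\theta_j)$. Set to zero those that are at most
$\theta_{j+1}$. For large $q$, this gives a witness with
$\theta=\theta_j$.
\end{proof}

\begin{prop}\label{prop:round}
Let $1\le l\le n+1$. For each integer $p\ge1$ there are $q$ and $m$ such
that the following holds for $D\ge2m$ and each $\theta\le\delta$. Outside
an event of probability at most $\delta$, the event
$\mc G\cap\mc E_{l-1}(\theta,\theta^q)$ implies
$\mc E_l(\vartheta,\vartheta^p)$ for a fixed power $\vartheta$ of
$\theta$.
\end{prop}

\begin{proof}
Put $m=p(n+k+2)$. Take $L\ge18(m+1)^2$ large enough for
Lemma~\ref{lem:quant}. Suppose first that $l\le n$.

\emph{A common scale.} Put $\rho_j=\theta^{2L^j}$, and take a witness.
For large $q$, Lemma~\ref{lem:margin}(i) gives $|K_i|\le C\theta^{q/2}$.
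By (G1), the players exceptional at $s(x)$ have boundedly many test
values in total. So there is a bounded $j$ such that none of these values
lies in $(\rho_{j+1},\rho_j)$. Put $\rho=\rho_j$. We take $q$ so large
that $C\theta^{q/2}\le\rho^L$ for every possible $j$.

Call player $i$ \emph{simple} if \eqref{eq:simple} holds at the profile,
with $u=w_i$ and $\eps=\rho^L$, for one of the following systems:
\begin{itemize}
\item $\zeta=x_i$, and $\Psi$ consists of $K_i$ and the active
constraints;
\item $\zeta=x_{i,l}$, and $\Psi=P(\zeta,f_i(\cdot,u))$ with $P\in\mc P$.
\end{itemize}
Every player is simple. The first system works for the nonexceptional
players. The second works for the others, by (G3) and
Lemma~\ref{lem:quant}.

\emph{One player at a time.} Fix one possible value of $\rho$. With
$\Lambda$ as in Lemma~\ref{lem:taylor}, put
\[
r=\tau_0=\Lambda^{-3},\qquad \vartheta=r^{n+k+2}.
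\]
Then $\rho^L\le r^{m+1}$ and $\vartheta^p=r^m$. Let $\mc A_i$ be the
event that some profile with slacks at least $\theta$ has the following
two properties. Players $1,\dots,i$ satisfy \eqref{eq:growth} with
parameters $(l,\vartheta,\vartheta^p)$. The other players are simple and
satisfy it with parameters $(l-1,\theta,\theta^q)$.

We have shown that $\mc A_0$ holds for some $\rho$, and $\mc A_N$ implies
the conclusion. It remains to bound $\Pr(\mc A_{i-1}\setminus\mc A_i)$.
Fix all data except $f_i$. Classify the witnesses of $\mc A_{i-1}$ by the
system and the label of player $i$. There are at most $Cr^{-n-k}$
classes.

For one class, let $t(w)$ be the component of $T_\omega$ that
approximates $x_{i,l}$, and put
\[
V=(y_l-t(w))^2 .
\]
Identity \eqref{eq:inv} holds for the first system because
$\nabla_yV=0$ where $y_l=t(w)$. It holds for the second by
\eqref{eq:adm}. By \eqref{eq:taylor}, $|t(w_i)-x_{i,l}|\le r^m$, so
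\[
V(y,w_i)-V(x_i,w_i)\ge\pi_l(x_i,y)-4r^m .
\]
If we add $\tau V$ to $f_i$ with $\vartheta\le\tau\le r$, the same
profile therefore witnesses $\mc A_i$. Apply Lemma~\ref{lem:pack} to the
part of $\mc A_{i-1}\setminus\mc A_i$ that has a witness in the class.
Summing over classes, we get
\[
\Pr(\mc A_{i-1}\setminus\mc A_i)\le
Cr^{-n-k}\,\delta^{-1}\vartheta/r=Cr/\delta .
\]
The sum over $i$ and $\rho$ is less than $\delta$.

For $l=n+1$, use the same events with $\rho=\theta^2$, without requiring
players to be simple. Classify witnesses by the active set of player $i$,
and take the constant direction $V=\pi_{n+1}(x_i,\cdot)$.
\end{proof}

\subsection{Raising the rank of the Jacobian}\label{ssc:rank}

\begin{prop}\label{prop:rank}
There is an integer $p$ such that the following holds for $D\ge24(n+k)$
and each $\theta\le\delta$. Outside an event of probability at most
$\delta$, the event $\mc G\cap\mc E_{n+1}(\theta,\theta^{6p})$ implies
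that there is a $\theta^{6p}$-regular NE.
\end{prop}

\begin{proof}
Put $\Delta=\theta^p$. We write $a\lesssim b$ if $a\le\theta^{-c}b$ for
an exponent $c$ that is independent of $p$ and $D$. Thus
$C(N\phi)^C\lesssim1$. In the definition of an event, each $\lesssim$
stands for one definite exponent. These exponents are fixed in the order
in which they appear, and $p$ is then chosen large.

Let $\mc R_j$ be the event that some profile has margin $\gtrsim1$, has
$|K|\lesssim\Delta^{5/2}$, and has at most $j$ singular values of $J$
below $\Delta_j$. The thresholds will satisfy
$\Delta\lesssim\Delta_j\le\Delta$.

By Lemma~\ref{lem:margin}(i), the given witness has margin $\theta/2$ and
$|K|\lesssim\Delta^3$. If $Av=0$ and $v$ vanishes on the exceptional
players, then $|Jv|=|Hv|\ge\delta|v|$. Such vectors form a subspace of
codimension at most $j_0=k+kn$. Hence $\mc R_{j_0}$ holds with
$\Delta_{j_0}=\Delta$. We now lower $j$ one step at a time.

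Let $j\ge1$, and put $\Delta_{j-1}=\theta^c\Delta_j$ with $c$ large.
Suppose that $\mc G$ holds, that $x$ witnesses $\mc R_j$, and that
$\mc R_{j-1}$ fails. Then exactly $j$ singular values of $J$ are below
$\Delta_{j-1}$. So there is a matrix $J_0$ of corank $j$, with nonzero
singular values at least $\Delta_j$, such that $|J-J_0|\le\Delta_{j-1}$.

Fix a unit vector $v\in\ker J_0$. From \eqref{eq:diff} we obtain
\begin{equation}\label{eq:ds}
ds=(\mathrm{Id}-A_iQ_i^{-1}U_i)\,dw_i+A_iQ_i^{-1}dK_i ,
\end{equation}
where $|Q_i^{-1}|\lesssim1$ by the margin. By \eqref{eq:visible} and
\eqref{eq:ds},
\begin{equation}\label{eq:moves}
|ds(v)|\gtrsim1,\qquad |dw_i(v)|\gtrsim1\quad\text{for all }i .
\end{equation}
Let $Y=(\ker J_0)^\perp+\R v$, a subspace of codimension $j-1$. If a
linear form $\ell$ has $|\ell|\lesssim1\lesssim|\ell(v)|$, then
\begin{equation}\label{eq:lin}
\Delta_j|u|\lesssim|J_0u|+\Delta_j|\ell(u)|\qquad(u\in Y).
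\end{equation}
Indeed, $J_0u$ controls the component of $u$ in $(\ker J_0)^\perp$, and
then $\ell(u)$ controls the component along $v$. The exponents in these
estimates, and in those derived from them, do not depend on the choice of
$\Delta_{j-1}$.

\smallskip
\emph{Step 1: the case $j\ge2$.} Choose $l$ with $|ds_l(v)|\gtrsim1$, and
put $h=\Delta^{3/2}$. Move the free coordinates along $v$, by a distance
$\lesssim h$, until $s_l$ equals some $\alpha\in h\Z$. This changes $K$
by $\lesssim\Delta h+h^2\lesssim\Delta^{5/2}$. The margin remains
$\gtrsim1$, \eqref{eq:moves} remains valid, and
$|J-J_0|\le2\Delta_{j-1}$. We work at the new profile.

Let $\Pi$ be the orthogonal projection onto $\ker J_0^T$. Its principal
$2\times2$ minors sum to $\binom j2\ge1$. So there are two coordinate
vectors $e_1,e_2$ such that $|\Pi z|\ge|z|/(nN)$ on their span. Each
$e_\nu$ corresponds to a free coordinate $\xi_\nu$ of a player
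$i=i(\nu)$.

For such a player, let $b_i$ be row $l$ of
$\mathrm{Id}-A_iQ_i^{-1}U_i$. By \eqref{eq:ds}, some entry satisfies
$|b_{i,o}|\gtrsim1$. Consider the system
\[
\text{active constraints}=0,\qquad K_i(y,w)=0,\qquad
w_l+a_{i,l}(y)=\alpha .
\]
The unknown is $\zeta=(y,w_o)$, and $u$ consists of the other entries of
$w$. Eliminating $y$ from its Jacobian leaves $b_{i,o}$, so
$\sigma(\partial_\zeta\Psi)\gtrsim1$. Apply Lemma~\ref{lem:taylor} with
\[
m=24(n+k),\qquad r=\Delta^{1/(8(n+k))},\qquad
\eps\lesssim\Delta^{5/2},\qquad \Lambda\lesssim1 .
\]
Let $P_i(w)$ be $w_o$ minus the last component of $T_\omega(u)$. Since
$r^m=\Delta^3$, \eqref{eq:taylor} gives
\begin{equation}\label{eq:pivot}
|P_i(w_i)|+|\nabla P_i(w_i)-b_i/b_{i,o}|\lesssim\Delta^{5/2}.
\end{equation}

Add $\tau_\nu\,\xi_\nu(y)P_{i(\nu)}(w)$ to $f_{i(\nu)}$, for $\nu=1,2$.
If the two players coincide, use the same $P_i$ twice. This preserves the
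margins and adds $\sum\tau_\nu P_{i(\nu)}e_\nu$ to $K$. The polynomial
$P_i$ vanishes on the graph of $T_\omega$, so \eqref{eq:inv} holds. Also,
$|K|\lesssim\Delta^{5/2}$ is preserved.

Put $\ell=ds_l$. By \eqref{eq:ds} and \eqref{eq:pivot}, the new Jacobian
is, up to an error $\lesssim\Delta^{5/2}$,
\[
ZJ+z\ell,\qquad\text{where}\quad
z=\sum_\nu\frac{\tau_\nu e_\nu}{b_{i(\nu),o}},\quad
|Z-\mathrm{Id}|\lesssim|\tau| .
\]
Let $\tau_0$ be a sufficiently high power of $\theta$, independent of
$p$, and let $\Delta_j\le|\tau|_\infty\le\tau_0$. Then $z'=Z^{-1}z$
satisfies $|\Pi z'|\gtrsim|z'|\gtrsim\Delta_j$.

Put $J_1=J_0+z'\ell$. Applying $\Pi$ gives
$|z'||\ell(u)|\lesssim|J_1u|$, and hence also $|J_0u|\lesssim|J_1u|$. By
\eqref{eq:lin}, $|J_1u|\gtrsim\Delta_j|u|$ on $Y$. The new Jacobian
differs from $ZJ_1$ by at most $5\Delta_{j-1}$. By the choice of
$\Delta_{j-1}$, the perturbed game satisfies $\mc R_{j-1}$.

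The two fields are determined by $\alpha$, by at most two labels, and by
$\lesssim1$ choices of players, faces and indices. So there are
$\lesssim h^{-1}r^{-2(n+k)}=\Delta^{-7/4}$ classes. By
Lemma~\ref{lem:pack} with $b=2$, each contributes probability
$\lesssim\Delta^2$. Thus
\begin{equation}\label{eq:step1}
\Pr(\mc G\cap\mc R_j\setminus\mc R_{j-1})\lesssim\Delta^{1/4}.
\end{equation}

\emph{Step 2: the case $j=1$.} Let $\psi$ be a unit vector in
$\ker J_0^T$. Choose an index $e$ with $|\psi_e|\gtrsim1$. It corresponds
to a free coordinate $\xi_e$ of a player $i$. Write $K^e$ for this entry
of $K$, and $K^{-e}$ for the others. By \eqref{eq:moves}, we can choose
$l$ with $|dw_{i,l}(v)|\gtrsim1$.

Consider the map $\Gamma=(K^{-e},\Delta_1w_{i,l})$. Since
$\psi^TJ_0=0$, the entries of $J_0u$ other than entry $e$ control
$|J_0u|$. So \eqref{eq:lin} gives $\sigma(D\Gamma(x))\gtrsim\Delta$. Put
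$t_0=w_{i,l}(x)$. By (T3), there is a curve $x(t)$ in the same faces,
defined for $|t-t_0|\le\lambda$ with
$\Delta\lesssim\lambda\le\Delta$, on which the margin is $\gtrsim1$ and
\begin{equation}\label{eq:curve}
K^{-e}=0,\qquad w_{i,l}=t,\qquad
\sigma\big(D(K^{-e},w_{i,l})\big)\gtrsim\Delta .
\end{equation}
Let $g(t)=K^e(x(t))$. The displacement $u$ from $x$ to $x(t_0)$ has
$|u|\lesssim\Delta^{3/2}$. Expanding $\psi^TK$ at $x$ gives
\[
|g(t_0)|\lesssim|K(x)|+\Delta|u|+|u|^2\lesssim\Delta^{5/2}.
\]
Thus $|g(t_0)|\le\eta$ for a fixed $\eta$ with
$\Delta^{5/2}\le\eta\lesssim\Delta^{5/2}$.

Let $\mc S$ be the following event: for some choice of faces, $e$ and
$l$, there is a curve with margin $\gtrsim1$ that satisfies
\eqref{eq:curve} on an interval of length $2\lambda$, and on which $g$
takes a value above $\eta$ and a value below $-\eta$.

If $\mc S$ fails, then on our curve either $g\ge-\eta$ throughout or
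$g\le\eta$ throughout. In the first case choose
$\alpha\in\frac\lambda4\Z$ with $\lambda/4\le\alpha-t_0\le\lambda/2$. Add
$\tau\,\xi_e(y)(w_l-\alpha)$ to $f_i$. The curve and the margins are
unchanged, and $g$ becomes $g+\tau(t-\alpha)$. For
$\tau\ge9\eta/\lambda$, this function is below $-\eta$ at $t_0$ and above
$\eta$ at $t_0+\lambda$. Hence $\mc S$ holds. In the second case use the
opposite direction.

There are $\lesssim1/\lambda$ of these constant directions. By
Lemma~\ref{lem:pack},
\begin{equation}\label{eq:step2}
\Pr\big(\mc G\cap\mc R_1\setminus(\mc R_0\cup\mc S)\big)
\lesssim\eta/\lambda^2\lesssim\Delta^{1/2}.
\end{equation}

\emph{Step 3: an exact solution.} If $\mc R_0$ holds, (T3) gives a zero
of $K$ at distance $\lesssim\Delta^{3/2}$ from the witness. It is a
$\Delta^6$-regular NE.

Now consider the part of $\mc S$ with a given player $i$ and polynomial
$\xi_e$. Cut each line $f_i+\R\xi_e$ into parameter intervals of length
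$\eta$. Suppose that an interval meets this part of $\mc S$, and fix one
witnessing curve. At every point of the interval, the function $g+\tau$
has a zero on this curve, and that zero is an NE. The image under $g$ of
$\{|g'|\le\Delta^3\}$ has measure at most $\Delta^3$. So the zero has
$|g'|>\Delta^3$, except on a fraction $\Delta^3/\eta$ of the interval.
These exceptions have total probability $\lesssim\Delta^{1/2}$.

In the coordinates $(K^{-e},w_{i,l})$, the Jacobian of $K$ is triangular.
Its diagonal is $(1,\dots,1,g')$ and its entries are
$\lesssim\Delta^{-1}$. With \eqref{eq:curve}, this gives
$|J^{-1}|\lesssim\Delta^{-5}$ at a zero with $|g'|>\Delta^3$. Such a zero
is a $\Delta^6$-regular NE.

Together with \eqref{eq:step1} and \eqref{eq:step2}, the total failure
probability is $\lesssim\Delta^{1/4}$. This is at most $\delta$ for large
$p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
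Let $p_{n+1}=6p$, with $p$ from Proposition~\ref{prop:rank}. For
$l=n+1,\dots,1$, let $p_{l-1}$ be an integer $q$ that
Proposition~\ref{prop:round} provides for $p_l$. Let $q$ be the exponent
that Lemma~\ref{lem:start} provides for $p_0$. Let $D_0$ be the largest
degree required in these propositions. All these numbers depend only on
the format.

Apply Lemma~\ref{lem:start}, then Proposition~\ref{prop:round} for
$l=1,\dots,n+1$, and then Proposition~\ref{prop:rank}. Only boundedly
many powers $\theta$ of $\delta$ can occur, and we discard the failure
events for all of them. Outside an event of probability
$\beta/2+C\delta\le\beta$, the event $\mc G$ holds, and the existence of
a $\delta^q$-NE implies that of a $\delta^c$-regular NE for a fixed $c$.
Any $\kappa\le\delta^{\max(q,c)}$ has the required property.
\end{proof}

\section{An algorithm for finding an NE}\label{sc:alg}

The algorithm fixes the total aggregate and runs a dynamic program over
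the players. To control $\sigma(J)$, it also tracks a small matrix. Let
$O$ be a set of at most $k$ players such that $H_i$ is invertible for
$i\notin O$. Put
\[
S=\sum_{i\notin O}A_iH_i^{-1}U_i,\qquad
B_O=\begin{bmatrix}H_O&U_O\\ A_O&-\mathrm{Id}-S\end{bmatrix},
\]
where the subscript $O$ selects the blocks of the players in $O$. Both
$J$ and $B_O$ are Schur complements of the matrix
$\left[\begin{smallmatrix}H&U\\A&-\mathrm{Id}\end{smallmatrix}\right]$.
If $\sigma(H_i)\ge\kappa/4$ for all $i\notin O$, block inversion gives
\begin{equation}\label{eq:schur}
|B_O^{-1}|\le CN(1+|J^{-1}|),\qquad
|J^{-1}|\le CN\kappa^{-2}(1+|B_O^{-1}|).
\end{equation}

\begin{alg}\label{alg:main}
Start with a power $\kappa$ of $1/2$ just below $(CN)^{-2}$.
\begin{itemize}
\item[Step 1] Put $\eta=\kappa^{80}$ and read the data to accuracy
$\eta$. A \emph{grid point} of $X_i$ is a point whose coordinates in some
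chart are multiples of $\eta$. Let $s$ range over $W\cap\eta\Z^k$. At a
grid point $x_i$, evaluate player $i$ at $w_i=s-a_i(x_i)$. Round each
term of the sums below to multiples of $\eta$.

\item[Step 2] Search for $s$ and grid points $x_i$ such that each $x_i$
minimizes $f_i(\cdot,w_i)$ up to $\sqrt\eta$, and
$|\sum_ia_i(x_i)-s|\le\sqrt\eta$. If there are none, report that there is
no NE and stop.

\item[Step 3] Search for $s$, a set $O$ of at most $k$ players, and grid
points $x_i$ such that every player has margin $\kappa/2$ and
$|K_i|\le\sqrt\eta$, every $i\notin O$ has $\sigma(H_i)\ge\kappa/2$, and
\[
\Big|\sum_ia_i(x_i)-s\Big|\le\sqrt\eta,\qquad\sigma(B_O)\ge\kappa^2 .
\]
If they are found, return $x$ and stop. Otherwise halve $\kappa$ and go
to Step~1.
\end{itemize}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Cost of one loop.} Each condition on a single player is a
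first-order sentence with boundedly many variables and bounded degree. It
is decided in polynomial time \cite{BPR}. We enumerate $s$, the set $O$,
and the grid points of the players in $O$.

The remaining conditions involve the other players only through
$\sum a_i(x_i)$ and $S$. These have $k+k^2$ entries, each a multiple of
$\eta$ of size at most $CN/\kappa$. Process the players in order, keeping
one partial profile for each attainable pair of partial sums. A loop then
takes time polynomial in $1/\kappa$.

\emph{Correctness.} If an NE exists, choose charts whose half balls
contain its strategies, and round the coordinates. The result passes the
test in Step~2. So a report of nonexistence is correct.

Suppose that Step~3 returns $x$. Its true aggregates differ from those
used by at most $C\sqrt\eta$. So in the true game, $x$ has margin
$\kappa/4$ and $|K|\le\kappa^{35}$. Also $\sigma(H_i)\ge\kappa/4$ for
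$i\notin O$, and $\sigma(B_O)\ge\kappa^2/2$. By \eqref{eq:schur},
$\sigma(J)\ge\kappa^5$. Lemma~\ref{lem:newton} applies with $\kappa^5$ in
place of $\kappa$.

\emph{Termination.} Work on the event of probability at least $1-\beta$
from the proof of part (i). Let $\kappa\le\delta^{\max(q,c,1)}$. If
Step~2 does not stop, it has found a $C\sqrt\eta$-NE, which is a
$\kappa$-NE. So a $\kappa$-regular NE exists.

Let $O$ be the set of players exceptional at its total aggregate. By (G1)
and \eqref{eq:schur}, $|O|\le k$ and $\sigma(B_O)\ge\kappa/(CN)$.
Rounding the free coordinates of this NE gives a profile that passes all
tests in Step~3. Hence the algorithm stops within time polynomial in
$1/\delta$.
\end{proof}

\section{Conclusions and Discussions}\label{sc:con}

For aggregative polynomial games, finding an exact NE and detecting
nonexistence both have polynomial smoothed complexity, with no convexity
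assumption. Letting $\beta\to0$ shows that Algorithm~\ref{alg:main} stops
for almost every game. The algorithm does not need to know $\phi$ or
$\beta$.

The result has three limits. First, the exponent $C$ is very large and
depends on {\L}ojasiewicz exponents, so we make no practical claim.
Second, the noise must reach all monomials in $w$ up to degree $D_0$,
even if the unperturbed costs have lower degree. We do not know whether a
small absolute degree suffices. Third, the maps $a_i$ are perturbed. This
is used only for (G2), and we do not know whether it can be avoided.

Some restriction on the interaction is to be expected, in view of
\cite{CDT}. A natural next case is that of the sparse games discussed in
\cite{NT}. There the Jacobian is no longer a bounded-rank modification of
a block diagonal matrix, and Proposition~\ref{prop:rank} does not apply.

\appendix
\section{General position of smooth games}

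\begin{proof}[Proof of Proposition~\ref{prop:gen}]
A failure of (G1), (G2) or (G3) involves at most $k+1$ players. Fix these
players and their charts and faces. There are at most $CN^{k+1}$ choices.
Let each $x_i$ range over the closure of its face in $X_i$ and in its
chart.

In each case, minimize the largest of the quantities required to be
small, over the compact range of $s$, $w$, $x_i$ and unit vectors $v$.
This defines a continuous semialgebraic function of the coefficients of
these players, on a box that does not depend on $N$. Failure implies that
this function is at most $\delta$. By (T2) and the density bound, it
suffices to show that its zero set has positive codimension. The total
failure probability is then at most $C(N\phi)^C$ times a positive power
of $\delta$, which is below $\beta/2$ for large $C_0$.

(G1) Fix $s$, $a_i$ and a face of dimension $n_i$. For each $x_i$, the
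equation $K_i=0$ imposes $n_i$ independent linear conditions on $f_i$. So
the pairs $(x_i,f_i)$ with $K_i=0$ form a set of dimension $M$.

The pairs for which a further constraint vanishes form a set of smaller
dimension. So do those with $\det Q_i\det H_i=0$. Indeed, adding
$\tau|y-x_i|^2$ to $f_i$ preserves $K_i=0$, and adds $\tau$ times a
positive definite matrix to both $Q_i$ and $H_i$. Thus, for fixed $s$,
each of the $k+1$ players contributes codimension at least one. Since $s$
has $k$ entries, the zero set has codimension at least one.

(G2) Discard the players with $v_i=0$. Let $n'\ge1$ be the sum of the
dimensions of the remaining faces. Fix $s$, the points $x_i$ and the unit
vector $v$. The equation $\sum A_iv_i=0$ imposes $k$ independent linear
conditions on the $a_i$.

Given the $a_i$, the equations $K_i=0$ and $H_iv_i=0$ impose $2n'$
independent linear conditions on the $f_i$. This is because quadratic
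polynomials in $y$ realize all gradients and Hessians along a face. The
parameters have dimension $k+n'+(n'-1)$, so the codimension is at least
one.

(G3) Let $F\in\mc N_X$. For some $l$, the $l$th coordinates of its
minimizers fill an interval. Write $F=F_1+P(y_l)$, where $P$ collects the
monomials $y_l,\dots,y_l^d$. On that interval, the function
\[
t\mapsto\min\{F_1(y):y\in X,\ y_l=t\}
\]
equals $-P(t)$ plus a constant. This function has finitely many analytic
pieces, so each $F_1$ allows only finitely many $P$. Hence $\mc N_X$ and
its closure have codimension at least $d\ge k+1$. For fixed $w$, the map
$f_i\mapsto f_i(\cdot,w)$ is linear and onto $\R[y]_d$. Since $w$ has $k$
entries, the zero set has codimension at least one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy.
\emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

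\bibitem{BV} R.~Beier and B.~V\"ocking.
Typical properties of winners and losers in discrete optimization.
\emph{SIAM J. Comput.}, 35(4):855--881, 2006.

\bibitem{BCCF} M.~Bernasconi, M.~Castiglioni, A.~Celli, and G.~Farina.
A unifying framework for quasi-polynomial optimization of fixed-degree
polynomials. arXiv:2607.25693, 2026.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CLP} M.~Carvalho, A.~Lodi, and J.~P.~Pedroso.
Computing Nash equilibria for integer programming games.
arXiv:2012.07082, 2020.

\bibitem{CDT} X.~Chen, X.~Deng, and S.-H.~Teng.
Settling the complexity of computing two-player Nash equilibria.
\emph{J. ACM}, 56(3), 2009.

\bibitem{CKRW} R.~Cummings, M.~Kearns, A.~Roth, and Z.~S.~Wu.
Privacy and truthful equilibrium selection for aggregative games.
In \emph{Web and Internet Economics (WINE)}, 2015.

\bibitem{Har} J.~C.~Harsanyi.
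Oddness of the number of equilibrium points: a new proof.
\emph{Internat. J. Game Theory}, 2:235--250, 1973.

\bibitem{KM} M.~Kearns and Y.~Mansour.
Efficient Nash computation in large population games with bounded
influence. In \emph{Uncertainty in Artificial Intelligence}, 2002.

\bibitem{LOW} K.~Liu, N.~Oudjane, and C.~Wan.
Approximate Nash equilibria in large nonconvex aggregative games.
arXiv:2011.12604, 2020.

\bibitem{NT} J.~Nie and X.~Tang.
Nash equilibrium problems of polynomials. arXiv:2006.09490, 2020.

\bibitem{Nov} W.~Novshek.
On the existence of Cournot equilibrium.
\emph{Rev. Econom. Stud.}, 52(1):85--98, 1985.

\bibitem{OR} J.~M.~Ortega and W.~C.~Rheinboldt.
\emph{Iterative Solution of Nonlinear Equations in Several Variables}.
Academic Press, 1970.

\bibitem{RV} H.~R\"oglin and B.~V\"ocking.
Smoothed analysis of integer programming.
\emph{Math. Program.}, 110(1):21--56, 2007.

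\bibitem{Sel} R.~Selten.
\emph{Preispolitik der Mehrproduktenunternehmung in der statischen
Theorie}. Springer, 1970.

\bibitem{ST} D.~A.~Spielman and S.-H.~Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes
polynomial time. \emph{J. ACM}, 51(3):385--463, 2004.

\bibitem{Won} R.~Wongkew.
Volumes of tubular neighbourhoods of real algebraic varieties.
\emph{Pacific J. Math.}, 159(1):177--184, 1993.

\bibitem{YC} Y.~Yomdin and G.~Comte.
\emph{Tame Geometry with Application in Smooth Analysis}.
Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}
\end{document}
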